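# On optimal sampling for signal models that are invariant under flips

Claude

*Autonomous unpublished manuscript*

**Abstract**

The flip test suggests describing a signal by the magnitudes of its coefficients in each of $r$ levels, ignoring their positions inside a level. We ask: *What is the best way to sample a model of this kind?* Up to a polylogarithmic number of extra samples, the answer does not depend on the model. We construct one random matrix with $O(rm\log^{12}N)$ rows. With high probability, its worst-case error on every such model in $\mathbb{R}^N$ is at most three times that of the best matrix with $m$ rows and the best decoder. The model must be closed under permuting coefficients within levels, changing their signs and shrinking them. It need not be convex, and the decoder may depend on it. The error may be measured in any norm with the same symmetries, and bounded noise is allowed when the matrices have operator norm at most one. We also determine, up to logarithmic factors, the Gelfand widths of order $m\le N/2$ for every pair of symmetric norms.

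We then ask: *How much does incoherent sampling lose if any decoder is allowed?* For a single level, a Gaussian matrix with $m^2\,\mathrm{polylog}\,N$ rows has the same guarantee, and the exponent $2$ cannot be lowered.

## 1 Introduction

In compressed sensing one observes $y=Bx+e$, where $B\in\mathbb{R}^{m\times N}$, $\|e\|_2\le\eta$, and $x$ lies in a known set $K\subset\mathbb{R}^N$, called the model. The smallest error in a norm $\|\cdot\|_Y$ that $B$ can guarantee is

$$\mathrm{err}_Y(B,K,\eta)=\inf_{\Delta:\mathbb{R}^m\to\mathbb{R}^N}\ \sup_{x\in K,\ \|e\|_2\le\eta}\|x-\Delta(Bx+e)\|_Y. \tag{1.1}$$

When $K$ is the $\ell^1$ ball, $Y=\ell^2$ and $\eta=0$, Gaussian matrices minimize (1.1) up to a constant [10, 18]. This is a main reason for the status of incoherent sampling.

Roman, Bastounis, Adcock and Hansen [23] questioned both the model and the sampling. In their *flip tests*, recovery survives when wavelet coefficients are moved within a scale, and can fail when they are moved between scales. They asked whether structured sampling beats incoherent sampling. Their open problems (ii), (v) and (vi) call for a sampling theory adapted to each structured model, for a comparison that allows structured decoders, and for models that involve magnitudes.

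We take invariance under flips within levels as the definition of a model, and ask:

(1) *Which sampling matrix is best for a flip-invariant model?*

This has two parts:

(1.a) *Can one matrix be nearly best for all such models?*

(1.b) *What is the optimal error?*

Section 2 answers (1.a) affirmatively, with a factor $O(r\log^{12}N)$ in the number of rows. The matrix $A$ samples each level through windows of all dyadic lengths. Theorem 2.4 shows that every vector in its null space has an approximate flip in the null space of *any* matrix with $m$ rows. For (1.b), Theorem 2.10 gives a formula, up to logarithmic factors, in the noiseless case with $m\le N/2$. It holds whenever the model is the unit ball of a symmetric norm and the error norm is symmetric.

The matrix $A$ is structured even when there is only one level. This leads to a second question:

(2) *How many more samples does incoherent sampling need?*

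Section 3 shows that for one level the loss of Gaussian sampling is at most quadratic, up to logarithmic factors, and that a quadratic loss occurs.

Earlier work on sparsity in levels gives sufficient conditions for recovery [2, 5, 19]. Adcock, Brugiapaglia and King-Roskamp [1] compare sampling strategies for piecewise Hölder functions and construct an optimal one for that class. Gaussian information can be far from optimal for ellipsoids with unequal axes [14, 16]. The widths of $\ell^p$ balls are classical [10, 11, 18]. There are extensions to particular families of symmetric spaces [7, 15], to intersections of balls [24], and to lower bounds for unconditional sets [20]. Sparse recovery in general norms, with a guarantee for each fixed signal, is studied in [4]. We know of no earlier matrix that is nearly optimal for all symmetric models, and of no formula covering all pairs of symmetric norms.

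Our results concern real signals, worst-case error and freely chosen linear measurements. The powers of $\log N$ are large, so the results are asymptotic in nature.

## 2 Towards optimal sampling: One matrix for all models

Throughout, $N\ge2$ and $L=\lceil\log_2(2N)\rceil$. The letters $C,c$ and the symbol $\lesssim$ refer to universal positive constants, and $\|B\|$ is the Euclidean operator norm. For $h\in\mathbb{R}^n$, let $h_1^*\ge\dots\ge h_n^*$ be the moduli of its entries, with $h_j^*=0$ for $j>n$, and put

$$\|h\|_{(q)}=\Big(\sum_{j\le q}(h_j^*)^2\Big)^{1/2}.$$

### 2.1 Flip-invariant models

Fix a partition of $\{1,\dots,N\}$ into $r$ levels of sizes $n_1,\dots,n_r$. Write $x^{(k)}\in\mathbb{R}^{n_k}$ for the part of $x$ in level $k$.

**Definition 2.1** (Flip invariance). *A flip is a permutation of the coordinates within each level, combined with sign changes. A norm is flip-invariant if all flips preserve it; for $r=1$ it is called symmetric. A nonempty set $K$ is a flip-invariant model if it is closed under flips and under multiplication of any coordinate by a number in $[0,1]$.*

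Examples include the vectors that are sparse in levels, Besov balls in wavelet coordinates, classes defined by bounds on the sorted coefficients of each level, and sums and unions of these. Tree models are not flip-invariant.

**Definition 2.2** (Approximate flip). *Let $0<\varepsilon<1$. For a single level, $g\in\mathbb{R}^n$ is an $\varepsilon$-flip of $h\in\mathbb{R}^n$ if*

$$g_j^*\le h_j^*\quad\text{and}\quad g^*_{\lceil(1-\varepsilon)j\rceil}\ge(1-\varepsilon)h_j^*,\qquad j=1,\dots,n.$$

*For several levels, we require this in each level.*

### 2.2 Multiscale sampling is nearly optimal

Recall that $\delta_s(\Phi)$ is the least $\delta$ such that $\big|\|\Phi z\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $s$-sparse $z$.

**Definition 2.3** (Multiscale matrix). *Let $S$ be a power of two, $32S\le n\le N$ and $R=\lceil n/(16S)\rceil$. Pad vectors in $\mathbb{R}^n$ with zeros to length $16SR$. For $s=1,2,4,\dots,16S$, split the coordinates into consecutive intervals of length $Rs$, called the blocks of order $s$. Let $\Phi_s$ have $Rs$ columns and satisfy $\delta_{2s}(\Phi_s)\le1/2$. The multiscale matrix of order $S$ is*

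$$Ah=(2RL)^{-1/2}\big(\Phi_sh_I\big)_{s,I},$$

*where $I$ runs over the blocks of order $s$.*

In the *random* version, $\Phi_s$ has $k_s=C_0sL$ rows with independent entries $\pm k_s^{-1/2}$, where $C_0\ge2$ is the universal integer in fact (F1) of Section 4.1. Then $A$ has at most $16C_0SL^2$ rows.

**Theorem 2.4** (Universal optimality). *Let $0<\varepsilon<1$ and $m\in\mathbb{N}$. Let $S$ be the least power of two with $S\ge C\varepsilon^{-5}L^{10}m$. Put $A=A_1\oplus\dots\oplus A_r$, where $A_k$ is a random multiscale matrix of order $S$ if $n_k\ge32S$, and the identity otherwise. Then $A$ has $\lesssim\varepsilon^{-5}L^{12}rm$ rows. With probability at least $1-1/N$, we have $\|A\|\le1$ and the following holds.*

*For every $B\in\mathbb{R}^{m\times N}$ with $\|B\|\le1$ and every $h\in\mathbb{R}^N$, there is an $\varepsilon$-flip $g$ of $h$ such that*

$$\|Bg\|_2\le\|Ah\|_2. \tag{2.1}$$

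**Corollary 2.5.** *Let $A$ have property (2.1). Let $K$ be a flip-invariant model, $\|\cdot\|_Y$ a flip-invariant norm and $\eta\ge0$. Suppose $x\in K$ and $\|Ax-y\|_2\le\eta$. Then every $\hat x\in K$ with $\|A\hat x-y\|_2\le\eta$ satisfies*

$$\|x-\hat x\|_Y\le\frac{2}{(1-\varepsilon)^2}\ \inf_{B\in\mathbb{R}^{m\times N},\ \|B\|\le1}\mathrm{err}_Y(B,K,\eta).$$

For $\varepsilon=1/6$ the factor is less than $3$. For $\eta=0$ the normalization of $B$ plays no role.

**Remark 2.6** (What depends on the model) The competitor $B$ may be designed for $K$, $Y$ and $\eta$, whereas $A$ uses only the levels, $m$ and $\varepsilon$. The decoder uses $K$, and for convex $K$ it solves a convex feasibility problem. In the one-dimensional Haar basis, with the scales as levels, each row of $A$ is a multiple of a $\pm1$ mask supported on a dyadic interval.

### 2.3 The signals that can be hidden

Theorem 2.4 follows from a description of the magnitude profiles that every matrix with few rows must miss.

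**Definition 2.7** (Diffuse vectors). *Let $1\le S\le n$ be integers and $\rho\ge0$. A vector $h\in\mathbb{R}^n$ is $(S,\rho)$-diffuse if*

$$\|h\|_{(q)}\le\frac1{\sqrt q}\sum_{q<j\le nq/S}h_j^*+\rho,\qquad q=1,\dots,S. \tag{2.2}$$

For $q=S$ this is the inequality in the usual robust null space property. For smaller $q$ the sum stops at rank $nq/S$. Thus a few large coefficients cannot be balanced solely by a great many tiny ones.

**Theorem 2.8** (Local null space property). *There is a universal constant $\tau$ with the following property. If $A$ is a multiscale matrix of order $S$, then $\|A\|\le1$, and every $h\in\mathbb{R}^n$ is $(S,\rho)$-diffuse with*

$$\rho=\tau\sqrt{Ln/S}\,\|Ah\|_2. \tag{2.3}$$

**Theorem 2.9** (Diffuse vectors can be hidden from any matrix). *Let $0<\varepsilon<1$ and $C\varepsilon^{-5}L^{10}m\le S\le n\le N$. Let $h\in\mathbb{R}^n$ be $(S,\rho)$-diffuse, and let $B\in\mathbb{R}^{m\times n}$ satisfy $\|B\|\le1$. Then $h$ has an $\varepsilon$-flip $g$ with*

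$$\|Bg\|_2\le6\rho\sqrt{m/n}.$$

For $\rho=0$, the two theorems match up to a polylogarithmic factor in $S$. A profile that violates (2.2) is absent from the null space of one matrix with $\lesssim SL^2$ rows. A profile that satisfies (2.2) occurs, approximately, in the null space of every matrix with at most $c\varepsilon^5S/L^{10}$ rows.

### 2.4 The optimal error for symmetric norms

For norms $X,Y$ on $\mathbb{R}^N$, the Gelfand width is

$$c_m(X,Y)=\inf_{B\in\mathbb{R}^{m\times N}}\sup\{\|h\|_Y:\ \|h\|_X\le1,\ Bh=0\}.$$

It is within a factor $2$ of the least noiseless error (1.1) on the unit ball of $X$. For $1\le J\le N$, let $\mathbf 1_J$ be the indicator vector of $\{1,\dots,J\}$, and define $\varphi_J\in\mathbb{R}^N$ by

$$\varphi_J(j)=\begin{cases}1,&j\le J,\\[2pt] \min\Big\{\dfrac mN,\ \sqrt{\dfrac{Jm}{Nj}}\Big\},&j>J.\end{cases}$$

**Theorem 2.10** (Widths of symmetric norms). *For all symmetric norms $X,Y$ on $\mathbb{R}^N$ and $1\le m\le N/2$,*

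$$L^{-1}W\lesssim c_m(X,Y)\lesssim L^3W,\qquad W=\max_{1\le J\le N}\frac{\|\mathbf 1_J\|_Y}{\|\varphi_J\|_X}.$$

For example, fix $1\le p<2$. Then $\|\varphi_J\|_p$ has order $J^{1/p}+N^{1/p-1}\sqrt{Jm}$. With $Y=\ell^2$, the quantity $W$ has order $\min\{1,N^{1-1/p}/\sqrt m\}$, in agreement with [11, 18].

## 3 How much does incoherent sampling lose?

Let $r=1$, so that the model does not favour any coordinate. This is the setting in which incoherent sampling should do best. To test it, we use compressible signals on a floor of small coefficients:

$$K_\lambda=\{a+b:\ \|a\|_1\le1,\ \|b\|_\infty\le\lambda/N\}.$$

**Theorem 3.1** (The loss is quadratic). *Let $r=1$.*

(i) *Let $0<\varepsilon<1$ and $C\varepsilon^{-10}L^{21}m^2\le M\le N$. Let $A$ be an $M\times N$ Gaussian matrix divided by its operator norm. With probability at least $1-1/N$, it has property (2.1).*

(ii) *Let $32\le\lambda\le N^{1/3}$. If $A$ is a multiscale matrix of order $S\in[\lambda,\lambda^2]$, then*

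$$\mathrm{err}_{\ell^2}(A,K_\lambda,0)\le11\sqrt{\lambda/S}.$$

*If $B$ is Gaussian with $M\le c\lambda^2/L^2$ rows, then with probability at least $1-1/N$,*

$$\mathrm{err}_{\ell^2}(B,K_\lambda,0)\ge1/2.$$

*When $N$ is a power of two, the same lower bound holds for a uniformly random set of $M$ rows of the Walsh–Hadamard matrix.*

For large $\lambda$, multiscale sampling therefore reaches error $1/10$ on $K_\lambda$ with $\lesssim\lambda L^2$ rows. Gaussian sampling needs $\gtrsim\lambda^2/L^2$ rows to get below $1/2$, whatever the decoder. Hence the exponent $2$ in (i) is sharp.

**Remark 3.2** (Two sources of gain) The lower bound is a worst-case form of noise folding [3]. With two levels the loss can be larger still. On the model $\{|x_1|\le1,\ \|(x_2,\dots,x_N)\|_2\le1/4\}$, one measurement gives error $1/4$. The null vector in the proof of (ii) shows that $cN/L$ Gaussian measurements give error at least $1/2$ with high probability. This is the effect known for ellipsoids [14], and separating the levels removes it. Part (ii) exhibits a loss inside a level, which remains if that level is sampled by random Hadamard rows. Theorem 2.4 shows that separating the levels and windowing within them leaves no further gain, beyond the stated oversampling and constant factor.

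## 4 Open problems and proofs

Several questions remain.

(i) **Logarithmic factors.** Find the least oversampling for which Theorem 2.4 holds. We have not optimized the exponent $12$.

(ii) **Prescribed operators.** Determine the flip-invariant wavelet models on which Fourier samples can match multiscale sampling.

(iii) **Smaller symmetry groups.** Find an analogue of Theorem 2.4 for models that are invariant only under automorphisms of the wavelet tree.

(iv) **Decoders.** Determine the nonconvex models for which the bound of Corollary 2.5 can be reached in polynomial time.

### 4.1 Proofs of Theorems 2.8 and 2.9

We use the following standard facts.

**(F1)** Let $\Phi$ have $k\ge C_0sL$ rows and between $2s$ and $N$ columns. Suppose its entries are independent, and are either $\pm k^{-1/2}$ with equal probability or $\mathcal N(0,1/k)$. Then $\delta_{2s}(\Phi)\le1/2$ with probability at least $1-N^{-2}$ [9, Theorem 9.2].

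**(F2)** If $\delta_{2s}(\Phi)\le1/2$, then for all $z$ and all $|T|\le s$,

$$\|z_T\|_2\le s^{-1/2}\|z_{T^c}\|_1+\tau\|\Phi z\|_2,$$

with $\tau$ universal [9, Theorem 6.13]. If $\Phi$ has $n$ columns, splitting them into groups of $s$ also gives $\|\Phi\|^2\le\frac32\lceil n/s\rceil$.

**(F3)** If $\sum_{j\le k}a_j^*\le\sum_{j\le k}b_j^*$ for all $k$, then $a$ is a convex combination of signed permutations of $b$ [21].

**(F4)** Suppose each of $Z_1,\dots,Z_n$, with $n\le N$, is a sum of independent centred variables bounded by $b$, of total variance at most $\sigma^2$. Bernstein's inequality gives $\mathbb{E}\max_i|Z_i|\lesssim\sigma\sqrt L+bL$. For sums with independent random signs and fixed coefficients, the term $bL$ may be omitted [9, Chapter 7].

Block-diagonal measurements are studied in [8], and local constraints at several scales are combined in [13]. The proof below selects its blocks by a Calderón–Zygmund stopping time.

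*Proof of Theorem 2.8.* There are at most $L$ orders, and $\|\Phi_s\|^2\le3R/2$. Hence $\|A\|\le1$. Note also that $R\le n/(8S)$.

Fix $q\le S$. Let $T$ index the $q$ largest entries of $h$ in modulus, and put $H=\|h_T\|_2$. We may assume $H>0$. For a block $I$, write $s(I)$ for its order and set

$$\mu(I)=|T\cap I|+q\,\|h_{T\cap I}\|_2^2/H^2.$$

This is additive, with total mass $2q$. Call $I$ *heavy* if $s(I)\le2\mu(I)$.

Every block of order $1$ that meets $T$ is heavy, and the block of order $16S$ is not. The maximal heavy blocks therefore form a disjoint family $\mathcal I$ covering $T$. The parent of each $I\in\mathcal I$ has order $2s(I)$ and is not heavy. Thus

$$\mu(I)<s(I)\le2\mu(I),\qquad\sum_{I\in\mathcal I}s(I)\le4q.$$

In particular $|T\cap I|\le s(I)$, and (F2) gives

$$\frac{\sqrt q}{H}\|h_{T\cap I}\|_2^2\le\sqrt{s(I)}\,\|h_{T\cap I}\|_2\le\|h_{I\setminus T}\|_1+\tau\sqrt{s(I)}\,\|\Phi_{s(I)}h_I\|_2.$$

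Let $U$ be the union of $\mathcal I$. Summing and applying Cauchy–Schwarz yields

$$\sqrt q\,H\le\|h_{U\setminus T}\|_1+\tau\sqrt{4q}\,\sqrt{2RL}\,\|Ah\|_2.$$

Since $q+|U|\le5Rq\le nq/S$, the first term is at most $\sum_{q<j\le nq/S}h_j^*$. Since $8R\le n/S$, the second is at most $\sqrt q\,\rho$. □

For Theorem 2.9 we need two lemmas. The first is a version of the reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford [6, Lemma 1]. We include a short proof.

**Lemma 4.1.** *Let $B\in\mathbb{R}^{m\times n}$ and $\alpha>0$. There are a diagonal matrix $D$ with entries in $[0,1]$ and a symmetric matrix $0\preceq G\preceq\mathrm{Id}$ such that*

$$BDG=BD,\qquad G_{ii}\le\alpha\ \text{ for all } i,$$

*and the set $\Omega=\{i:D_{ii}=1\}$ has at least $n-m/\alpha$ elements.*

*Proof.* Let $b_i$ be the columns of $B$. For $t>0$ and $w\in(0,1]^n$, put $H=t\,\mathrm{Id}+\sum_iw_ib_ib_i^T$. The function $\alpha\sum_i\log w_i-\log\det H$ tends to $-\infty$ as any $w_i\to0$, so it attains its maximum. At a maximizer, $w_ib_i^TH^{-1}b_i\le\alpha$, with equality whenever $w_i<1$.

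Put $D=\mathrm{diag}(\sqrt{w_i})$ and $G=DB^TH^{-1}BD$. Then $0\preceq G\preceq\mathrm{Id}$, $G_{ii}\le\alpha$ and $\operatorname{tr}G\le m$. Hence at most $m/\alpha$ weights differ from $1$. The singular value decomposition of $BD$ gives $\|BD-BDG\|\le\sqrt t$. Now let $t\to0$ along a sequence on which $D$ and $G$ converge. □

Since $G$ is positive semidefinite and $G^2\preceq G$, we have

$$|G_{ij}|\le\alpha,\qquad\sum_jG_{ij}^2\le\alpha. \tag{4.1}$$

**Lemma 4.2.** *In Lemma 4.1, suppose $n\le N$ and $|\Omega|\ge n/4$. Form $x$ by placing at most $q$ given numbers from $[0,1]$ at uniformly random distinct positions in $\Omega$, with independent random signs. Then*

$$\mathbb{E}\|Gx\|_2\le\sqrt{\alpha q},\qquad\mathbb{E}\|Gx\|_\infty\lesssim L\big(\alpha+\sqrt{\alpha q/n}\big).$$

*Proof.* The first bound follows from (4.1) by averaging $\|Gx\|_2^2$ over the signs.

Let $T$ be the set of positions and $V_i=\sum_{j\in T}G_{ij}^2$. The summands lie in $[0,\alpha^2]$, and $\mathbb{E}V_i\le4\alpha q/n$. The exponential moments of a sum sampled without replacement are at most those with replacement [17, Theorem 4]. Hence $\mathbb{E}\exp(V_i/\alpha^2)\le\exp(2\,\mathbb{E}V_i/\alpha^2)$, and

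$$\mathbb{E}\max_iV_i\le\alpha^2\ln n+8\alpha q/n.$$

Apply (F4) to the signs, conditionally on the positions, and then use Jensen's inequality. □

The next proof places the entries of $h$ at random, keeping a small fraction in reserve. Applying $G$ gives a dense vector with the same measurements. We then make this vector sparse enough to fit inside the reserve. Averaging over signs and permutations is Gluskin's method for widths (see [20]). The sparsification is Maurey's empirical method [22], iterated on the residual as in Gross's golfing scheme [12].

*Proof of Theorem 2.9.* Set

$$p=\lceil2/\varepsilon\rceil,\quad\bar m=2pm,\quad\alpha=\bar m/n,\quad\Lambda=16pL^2,\quad\Gamma=C_*p^4L^{10},$$

where $C_*$ is a large universal integer. Condition (2.2) persists when $S$ decreases, so we may assume $S=\Gamma\bar m$.

Take $D,G,\Omega$ from Lemma 4.1. Then $|\Omega|\ge n-n/(2p)\ge n-\lfloor n/p\rfloor$. Write $z\equiv z'$ if $BDz=BDz'$. Thus $z\equiv Gz$ for every $z$.

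Form a random vector $x$ by placing the numbers $h_j^*$ with $j\le n$ and $p\nmid j$ at uniformly random distinct positions in $\Omega$, with independent signs. Let $J\in\{0,\dots,n\}$ be maximal with $\|h\|_{(J)}\le2\rho$. Split $x=x'+x''$, where $x'$ carries the ranks $j>J$ and $x''$ the ranks $j\le J$. The squared column norms of $B$ sum to at most $m$, so

$$\mathbb{E}\|Bx''\|_2^2\le4\rho^2m/|\Omega|\le8\rho^2m/n. \tag{4.2}$$

We shall find a realization of $x$ and a vector $v$ such that

$$\|Bx''\|_2\le6\rho\sqrt{m/n},\qquad v\equiv x',\qquad v_j^*\le h_{pj}^*/p\quad(j\ge1). \tag{4.3}$$

If $J=n$, take $v=0$ and go to Step 5. Otherwise put $f_j=\min\{h_j^*,h_{J+1}^*\}$. This sequence is nonincreasing, and it is nonzero by the maximality of $J$.

**Step 1: the available mass.** For real $u>0$ define

$$\psi(u)^2=\frac1u\int_0^uf_{\lceil t\rceil}^2\,dt+\frac{\|f\|_2^2}{\bar m}.$$

The function $\psi$ is positive, nonincreasing and constant on $(0,1]$, while $\sqrt u\,\psi(u)$ is nondecreasing. We claim that for each integer $1\le q\le\bar m$ there is an integer $d_q$ with

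$$\Gamma q\le d_q\le q/\alpha,\qquad q\,\psi(q)\le\frac{8L}{\sqrt\Gamma}\,d_qf_{d_q}. \tag{4.4}$$

For integers $1\le Q\le S$, let $\beta_Q=\max\{df_d:\ Q\le d\le nQ/S\}$. Then

$$\sqrt Q\,\|f\|_{(Q)}\le2L\beta_Q. \tag{4.5}$$

Indeed, for $Q\le J$ the left side equals $Qf_Q$. For $Q>J$ we have $\rho<\|h\|_{(Q)}/2$, so (2.2) bounds the left side by $2\sum_{Q<j\le nQ/S}f_j\le2\beta_Q\ln n$.

Moreover, $f_j\le\beta_S/j$ for $j\ge S$. Together with (4.5), this gives $\sqrt S\,\|f\|_2\le3L\beta_S$.

Let $d'$ attain $\beta_{\Gamma q}$. Let $d_0$ attain $\beta_S$, and put $d''=\min\{d_0,\lfloor q/\alpha\rfloor\}$. Both $d'$ and $d''$ lie in $[\Gamma q,q/\alpha]$. Also $d''\ge qd_0/(2\bar m)$ and $f_{d''}\ge f_{d_0}$. Therefore

$$\sqrt q\,\|f\|_{(q)}\le\frac{2L}{\sqrt\Gamma}\,d'f_{d'},\qquad\frac{q\|f\|_2}{\sqrt{\bar m}}\le\frac{6L}{\sqrt\Gamma}\,d''f_{d''}.$$

The two left sides sum to at least $q\psi(q)$. So (4.4) holds for whichever of $d',d''$ has the larger value of $df_d$.

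**Step 2: a dense correction.** Define a norm on $\mathbb{R}^n$ by

$$\|z\|_\psi=\max_{1\le j\le n}\frac{\|z\|_{(j)}}{\alpha\sqrt j\,\psi(\alpha j)}.$$

For all $j$ and all $u>0$,

$$z_j^*\le\alpha\psi(\alpha j)\|z\|_\psi,\qquad\|z\|_\psi\le\frac{\|z\|_\infty}{\alpha\psi(u)}+\frac{\|z\|_2}{\sqrt{\alpha u}\,\psi(u)}. \tag{4.6}$$

The first inequality is immediate. For the second, use the $\ell^\infty$ term when $\alpha j\le u$ and the $\ell^2$ term otherwise.

For each power of two $q\le n$, let $x_q$ be the part of $x'$ with ranks in $[q,2q)$. It has at most $q$ nonzero entries, each of modulus at most $f_q$. We have $\psi(q)^2\ge f_q^2(1+q/\bar m)$ and $\alpha q/n=\alpha^2q/\bar m$. Lemma 4.2 and (4.6), with $u=q$, therefore give $\mathbb{E}\|Gx_q\|_\psi\lesssim L$.

There are at most $L$ values of $q$. By Markov's inequality and (4.2), we can fix $x$ so that the first assertion of (4.3) holds and

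$$\|Gx'\|_\psi\le C_1L^2, \tag{4.7}$$

where $C_1$ is universal and does not depend on $C_*$.

**Step 3: sparsification.** In this step $q$ runs over the powers of two up to $\bar m$. Put

$$a_q=\frac{2\Lambda q\,\psi(q)}{d_q},\qquad\delta^2=\frac{2\Lambda}{\Gamma}.$$

By (4.4),

$$\alpha\psi(q)\le a_q\le\delta^2\psi(q),\qquad a_q\le\frac{16\Lambda L}{\sqrt\Gamma}f_{d_q}. \tag{4.8}$$

We claim that every $z$ with $\|z\|_\psi\le1$ satisfies $z\equiv\sum_qu_q+z'$, where the $u_q$ have disjoint supports and

$$\|u_q\|_\infty\le a_q,\qquad\sum_q\frac{|\operatorname{supp}u_q|}{d_q}\le\frac{4L}{\Lambda},\qquad\|z'\|_\psi\le\frac12. \tag{4.9}$$

Split $z=\sum_qz_q$ by the ranks of its entries. The piece $z_1$ takes the ranks $j\le2/\alpha$, and for $q\ge2$ the piece $z_q$ takes $q/\alpha<j\le2q/\alpha$. By (4.6),

$$\|z_q\|_\infty\le\alpha\psi(q)\le a_q,\qquad\|z_q\|_1\le2q\psi(q).$$

Independently for each $i$, set $u_q(i)=a_q\operatorname{sign}z_q(i)$ with probability $|z_q(i)|/a_q$, and $u_q(i)=0$ otherwise. Then $\mathbb{E}|\operatorname{supp}u_q|\le d_q/\Lambda$.

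The coordinates of $\xi_q=z_q-u_q$ are independent, centred and bounded by $a_q$. The $i$th has variance at most $a_q|z_q(i)|$. By (4.1) and (4.8),

$$\mathbb{E}\|G\xi_q\|_2^2\le\alpha a_q\|z_q\|_1\le2\delta^2\alpha q\,\psi(q)^2.$$

Each coordinate of $G\xi_q$ is a sum of independent centred terms bounded by $\alpha a_q\le\delta^2\alpha\psi(q)$. Its variance is at most $\alpha a_q\|z_q\|_\infty\le(\delta\alpha\psi(q))^2$. So (F4) gives

$$\mathbb{E}\|G\xi_q\|_\infty\lesssim(\delta\sqrt L+\delta^2L)\,\alpha\psi(q).$$

Put $z'=\sum_qG\xi_q$, so that $z\equiv\sum_qu_q+z'$. By (4.6),

$$\mathbb{E}\|z'\|_\psi\lesssim L(\delta\sqrt L+\delta^2L).$$

Since $\delta^2\le32/(C_*L^8)$, this expectation is at most $1/8$ for large $C_*$. By Markov's inequality, each of the last two conditions in (4.9) fails with probability at most $1/4$. This proves the claim.

**Step 4: an exact correction.** Apply Step 3 successively $L$ times, with rescaling, starting from (4.7). We obtain

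$$x'\equiv Gx'\equiv\sum_{t=0}^{L-1}\sum_qu_{t,q}+z,$$

where, for each $t$, the vectors $u_{t,q}$ have disjoint supports, and

$$\|u_{t,q}\|_\infty\le C_1L^22^{-t}a_q,\qquad\sum_{t,q}\frac{|\operatorname{supp}u_{t,q}|}{d_q}\le\frac1{4p},\qquad\|z\|_\psi\le\frac{C_1L^2}{n}.$$

Let $d_*=d_{\bar m}\in[S,n]$. The term $j=n$ in the definition of $\|z\|_\psi$, followed by (4.4), gives

$$\|z\|_1\le\sqrt n\,\|z\|_2\le\bar m\,\psi(\bar m)\|z\|_\psi\le\frac{8C_1L^3}{\sqrt\Gamma}f_{d_*}.$$

The relation $w\equiv z$ consists of $m$ linear equations. It therefore has a solution $w$ of least $\ell^1$ norm with at most $m$ nonzero entries. In particular, $\|w\|_\infty\le\|z\|_1$ and $|\operatorname{supp}w|/d_*\le1/(2p)$. Put

$$v=\sum_{t,q}u_{t,q}+w,$$

so that $v\equiv x'$.

Fix $j\ge1$. Discard the supports of all $u_{t,q}$ with $d_q<pj$, and also the support of $w$ if $d_*<pj$. The number of discarded coordinates is at most

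$$pj\Big(\frac1{4p}+\frac1{2p}\Big)<j.$$

On every remaining coordinate, (4.8) and the monotonicity of $f$ give

$$|v(i)|\le\frac{C_1L^3(32\Lambda+8)}{\sqrt\Gamma}f_{pj}\le\frac{640\,C_1}{p\sqrt{C_*}}f_{pj}\le\frac{h_{pj}^*}{p},$$

provided $C_*\ge(640\,C_1)^2$. This includes the case $pj>n$, in which all supports are discarded. Thus (4.3) holds.

**Step 5: the flip.** Put $g=(x-Dv)/(1+1/p)$. Since $x'$ is supported in $\Omega$, we have $Bx'=BDx'=BDv$. Hence $\|Bg\|_2\le\|Bx''\|_2\le6\rho\sqrt{m/n}$.

Fix $j\le n$ and let $k=\lfloor(j-1)/p\rfloor$. Since $p(k+1)\ge j$, (4.3) shows that at most $k$ entries of $Dv$ exceed $h_j^*/p$ in modulus. At most $j-1-k$ entries of $x$ exceed $h_j^*$ in modulus, because the ranks divisible by $p$ were omitted. Therefore $g_j^*\le h_j^*$.

On the other hand, at least $j-\lfloor j/p\rfloor$ entries of $x$ have modulus at least $h_j^*$. So at least $j-\lfloor j/p\rfloor-k\ge(1-\varepsilon)j$ entries of $g$ have modulus at least

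$$\frac{1-1/p}{1+1/p}\,h_j^*\ge(1-\varepsilon)h_j^*.$$

Thus $g$ is an $\varepsilon$-flip of $h$. □

### 4.2 Proofs of Theorem 2.4 and Corollary 2.5

*Proof of Theorem 2.4.* Each $A_k$ has $\lesssim SL^2$ rows, which gives the row count. At most $N$ matrices $\Phi_s$ occur in total. By (F1), with probability at least $1-1/N$ they all satisfy the condition in Definition 2.3. On this event $\|A\|\le1$.

Let $B_k$ consist of the columns of $B$ in level $k$. If $A_k$ is the identity, take $g^{(k)}=h^{(k)}$. Otherwise, Theorems 2.8 and 2.9 give an $\varepsilon$-flip $g^{(k)}$ of $h^{(k)}$ with

$$\|B_kg^{(k)}\|_2\le6\tau\sqrt{Lm/S}\,\|A_kh^{(k)}\|_2.$$

For large $C$, in both cases $\|B_kg^{(k)}\|_2\le\|A_kh^{(k)}\|_2$. By averaging, there are signs $\sigma_k$ with

$$\Big\|\sum_k\sigma_kB_kg^{(k)}\Big\|_2^2\le\sum_k\|B_kg^{(k)}\|_2^2\le\|Ah\|_2^2.$$

The vector with parts $\sigma_kg^{(k)}$ satisfies (2.1). □

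*Proof of Corollary 2.5.* Let $h=x-\hat x$, and take $g$ from (2.1). Then $\|Bg\|_2\le2\eta$.

In a fixed level, let $\nu_h(t)$ count the entries of $h$ of modulus at least $t$. Definition 2.2 gives $\nu_g((1-\varepsilon)t)\ge(1-\varepsilon)\nu_h(t)$. Hence, in that level,

$$\sum_{j\le k}g_j^*=\int_0^\infty\min\{k,\nu_g(t)\}\,dt\ge(1-\varepsilon)^2\sum_{j\le k}h_j^*$$

for every $k$. Applying (F3) in each level shows that $(1-\varepsilon)^2h$ is a convex combination of flips of $g$. So $\|g\|_Y\ge(1-\varepsilon)^2\|h\|_Y$.

The other inequality in Definition 2.2 gives $g=\Theta h$, where $\Theta$ is a flip followed by a diagonal matrix with entries in $[0,1]$. Both $\Theta x$ and $\Theta\hat x$ lie in $K$. Their images under $B$ are within $\eta$ of the same point $B(\Theta x+\Theta\hat x)/2$. Every decoder therefore errs by at least $\|g\|_Y/2$ on one of them, and the corollary follows. □

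### 4.3 Proofs of Theorems 2.10 and 3.1

*Proof of Theorem 2.10.* For the lower bound, fix $B$ and $J$. Apply Lemma 4.1 with $n=N$ and $\alpha=4m/(3N)\le2/3$, so that $|\Omega|\ge N/4$. Let $x$ have independent random signs on a uniformly random subset $T\subset\Omega$ of size $J'=\lceil J/4\rceil$, and vanish elsewhere. Then $g=x-DGx$ lies in $\ker B$, and

$$\mathbb{E}\|g_T\|_1\ge\mathbb{E}\langle g,x\rangle=J'-\mathbb{E}\sum_{i\in T}G_{ii}\ge J'/3.$$

By (F3), $\|g\|_Y\ge\|g_T\|_1\|\mathbf 1_{J'}\|_Y/J'$. Hence $\mathbb{E}\|g\|_Y\ge\|\mathbf 1_J\|_Y/12$.

Also $\|g\|_X\le\|\varphi_J\|_X+\|Gx\|_X$. If $J\le m$, then $(Gx)_j^*\le Z\varphi_J(j)$ for all $j$, where

$$Z=\frac Nm\|Gx\|_\infty+\sqrt{\frac N{Jm}}\,\|Gx\|_2,$$

and Lemma 4.2 gives $\mathbb{E}Z\lesssim L$. If $J>m$, that lemma gives $\mathbb{E}\|Gx\|_\infty\lesssim LJ/N$, while $(J/N)\|\mathbf 1_N\|_X\le\|\mathbf 1_J\|_X$ by (F3).

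In both cases $\mathbb{E}\|g\|_X\lesssim L\|\varphi_J\|_X$. Comparing the two expectations gives $c_m(X,Y)\gtrsim W/L$.

For the upper bound, put $\kappa=32C_0L^2$. If $m\le\kappa$, take $A=0$. Otherwise let $S$ be the largest power of two with $16C_0SL^2\le m$, so that $m/S\le\kappa$. By (F1) there is a multiscale matrix $A$ of order $S$ with at most $m$ rows.

Let $h\in\ker A$. We claim that for all $J,k\le N$,

$$h_J^*\sum_{j\le k}\varphi_J(j)\lesssim\kappa\sum_{j\le k}h_j^*. \tag{4.10}$$

Put $u=km/N\le\min\{k,m\}$. Then

$$\sum_{j\le k}\varphi_J(j)\le\min\{k,J\}+\min\{u,2\sqrt{Ju}\},\qquad\sum_{j\le k}h_j^*\ge h_J^*\min\{k,J\}.$$

This proves (4.10) when $u\le\kappa J$, which always holds if $m\le\kappa$. Otherwise $q=\lfloor kS/N\rfloor$ satisfies $J\le q\le S$, $q\ge u/(2\kappa)$ and $Nq/S\le k$. Theorem 2.8 gives

$$\sum_{j\le k}h_j^*\ge\sqrt q\,\|h\|_{(q)}\ge h_J^*\sqrt{Ju/(2\kappa)},$$

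and (4.10) follows again.

By (F3), $h_J^*\|\varphi_J\|_X\lesssim\kappa\|h\|_X$. Splitting the ranks of $h$ into dyadic groups, we conclude that

$$\|h\|_Y\le\sum_{J=2^i\le N}h_J^*\|\mathbf 1_J\|_Y\lesssim L\kappa W\|h\|_X\lesssim L^3W\|h\|_X.\qquad\square$$

*Proof of Theorem 3.1.* (i) Let $S$ be as in Theorem 2.4, and put $s=4S^2$. For large $C$ we have $N\ge M\ge C_0sL$. Scale the Gaussian matrix to have entries of variance $1/M$, and call it $\Phi$. By (F1), $\delta_{2s}(\Phi)\le1/2$ with probability at least $1-1/N$. In that case $\|\Phi\|^2\le3N/s\le LN/S$.

Let $q\le S$. Since $N\ge4S$, the range $q<j\le Nq/S$ contains at least $Nq/(2S)$ integers. As $h^*$ is nonincreasing,

$$\sum_{j>q}h_j^*\le\frac{2S}q\sum_{q<j\le Nq/S}h_j^*.$$

Now (F2) gives

$$\|h\|_{(q)}\le\frac1{2S}\sum_{j>q}h_j^*+\tau\|\Phi h\|_2\le\frac1q\sum_{q<j\le Nq/S}h_j^*+\tau\sqrt{LN/S}\,\|Ah\|_2.$$

So every $h$ is $(S,\rho)$-diffuse with $\rho$ as in (2.3). Theorem 2.9 yields (2.1), as in the proof of Theorem 2.4.

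(ii) Decode by choosing any element of $K_\lambda$ that fits the data. The error $h$ lies in $\ker A$ and has the form $a+b$, with $\|a\|_1\le2$ and $\|b\|_\infty\le2\lambda/N$.

Take $q=\lfloor S/\lambda\rfloor\ge S/(2\lambda)$. The sum in (2.2) is at most $2+2\lambda q/S\le4$, so $\|h\|_{(q)}\le4/\sqrt q$. Removing the $q$ largest entries of $a$ leaves a vector of $\ell^2$ norm at most $2/\sqrt q$. Hence the entries of $h$ beyond rank $q$ have $\ell^2$ norm at most $2/\sqrt q+2\lambda/\sqrt N$. Since $N\ge\lambda S$,

$$\|h\|_2\le(6\sqrt2+2)\sqrt{\lambda/S}\le11\sqrt{\lambda/S}.$$

For the lower bound, let $P$ be the orthogonal projection onto the row space of $B$, and let $e_1$ be the first coordinate vector. Write $Pe_1=P_{11}e_1+b$. Then

$$g=(1-P_{11})e_1-b\in\ker B,\qquad\|g\|_2^2=1-P_{11},\qquad\|b\|_2^2\le P_{11}.$$

A uniformly random unit vector in dimension $N$ or $N-1$ has all coordinates $\lesssim\sqrt{L/N}$ in modulus, with probability at least $1-1/(2N)$. For Gaussian $B$, the number $P_{11}$ is distributed as the sum of $M$ squared coordinates of such a vector, and the direction of $b$ is uniform in $e_1^\perp$. So with probability at least $1-1/N$,

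$$P_{11}\lesssim ML/N,\qquad\|b\|_\infty\lesssim L\sqrt M/N.$$

For Hadamard rows, $P_{11}=M/N$, and each $Nb(j)$ with $j\ne1$ is a sum of $M$ signs drawn without replacement from a balanced population. The same bounds follow from Hoeffding's inequality [17] and a union bound.

If $M\le c\lambda^2/L^2$ with $c$ small, then $\|b\|_\infty\le\lambda/N$ and $P_{11}\le3/4$. Both $g$ and $-g$ then lie in $K_\lambda$ and give zero data. Every decoder errs by at least $\|g\|_2\ge1/2$ on one of them. □
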